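# PARALLEL CAUSAL SAMPLING OF GAUSSIAN SEQUENCES: FROM NOISY CONTEXT TO NEAR-OPTIMAL PASS COUNTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal denoiser reads only current and earlier positions, and its usual sampling flow is biased when dependent positions move together. We show that for Gaussian data the same denoiser can generate the whole sequence in parallel without this bias. With the optimal denoiser and real arithmetic, every Gaussian sequence of length $H$ and condition number $\kappa$ can be sampled in $\sqrt\kappa$ forward passes, up to logarithmic factors. The sampler inverts a power series in the noise level of the context. It tolerates sufficiently small coefficient errors in a linear denoiser, and it uses widely scaled inputs unless the conditional covariances are supplied. We prove two lower bounds for arbitrary adaptive samplers when positions are vectors of polynomially large dimension. First, the optimal pass count is $\min\{H,\sqrt\kappa\}$ up to logarithmic factors. Second, next-position prediction from clean context needs $\Omega(H^{0.99})$ passes at a sufficiently large constant condition number. Noisy context therefore gives an exponential reduction in passes.

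## 1 INTRODUCTION

Autoregressive diffusion models generate long sequences, such as videos, one frame after another. A causal network can evaluate every frame in one forward pass, so it is natural to try denoising many frames at once. Diffusion Forcing makes this possible by training on noisy histories (Chen et al., 2024). How many passes does a correct sample require? Does noisy context help, compared with predicting each frame from a clean past?

Anonymous (2027) analyzes the standard flow of the optimal causal denoiser on Gaussian data, and finds little room for parallelism. Only sequential schedules are exact for every target. Even with weak correlations between neighbors, using $D$ batches leaves a KL error proportional to $H-D$. These conclusions concern one way of using the denoiser. A general sampler may revisit positions, combine noise levels, and query vectors that are not noisy samples. It is not clear that this freedom helps. No pass sends information from a later position to an earlier one, and linear systems can be hard to solve without such transposed access, even when perfectly conditioned (Dereziński et al., 2026).

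Our approach treats sampling as a triangular linear system that depends analytically on the noise level. At pure noise the system is the identity. Its solution can therefore be expanded in a power series, each term of which needs only forward passes on earlier terms. The convergence of this series is governed by the spectrum of the covariance, and the sequence length enters only through a logarithm.

Our contributions are:

**A parallel sampler for every Gaussian target.** We reach KL error $\varepsilon$ in $\sqrt\kappa\,\mathrm{polylog}(Hd\kappa/\varepsilon)$ passes, where $d$ is the dimension of a position. With the optimal denoiser, a variant is exact. On the weakly correlated family above, $O(\log^2(H/\varepsilon))$ passes suffice.

**The optimal pass count.** For $d$ polynomially large, no adaptive choice of inputs and per-position noise levels improves on $\min\{H,\sqrt\kappa\}$ by more than a logarithmic factor. A bidirectional denoiser needs only logarithmically many passes in $\kappa$ (Liu, 2026).

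**An exponential advantage of noisy context.** Again for $d$ polynomially large, every sampler that uses only next-position predictions from clean context needs $\Omega(H^{1-2\kappa^{-1/4}}/\log^2\kappa)$ passes. This covers Jacobi decoding and every acceleration of it that uses the same predictions.

## 2 Background and Motivation

**Sampling is a triangular solve.** An autoregressive model maps a sequence to its prediction errors in one pass. Generation runs this map backward: it draws the errors and finds the sequence that has them. Sequential decoding solves one equation at a time. Jacobi decoding updates all equations together (Song et al., 2021), but may need $H$ iterations.

**Noisy context supplies a family of systems.** A model trained with teacher forcing provides one triangular system. A model trained on noisy histories provides one for every noise level. History guidance already combines predictions made at different context noise levels (Song et al., 2025). We use such combinations to approximate the system at complex noise levels, which gives access to its Taylor coefficients.

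**Each noisy value has two roles.** A position must be noisy for the denoiser to help resolve its own variation. The same noisy value is the context for later positions, where the noise hides information. This conflict is the source of the factor $\sqrt\kappa$.

Section 3 constructs the sampler. Section 4 shows that its pass count and its use of noisy context are essentially necessary.

## 3 How noisy context permits parallel generation

**Targets and passes.** Let $X=(X_1,\dots,X_H)\sim P=\mathcal N(0,\Sigma)$, with frames $X_j\in\mathbb R^d$ and
$$\kappa^{-1}I\preceq\Sigma\preceq I. \tag{1}$$
The sampler knows $H,d,\kappa$ but not $\Sigma$. At noise levels $t\in[0,1]^H$, frame $j$ is observed as $Y_j=X_j+\sqrt{t_j/(1-t_j)}\,G_j$, with independent standard Gaussians $G_j$. The observation is void when $t_j=1$. Let $m_j(y_{<j})$ and $V_j$ be the mean and covariance of $X_j$ given $Y_{<j}=y_{<j}$. A *pass* takes $(t,y)$ and returns
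$$[A_ty]_j=\big((1-t_j)V_j+t_jI\big)^{-1}\big(y_j-m_j(y_{<j})\big),\qquad j=1,\dots,H. \tag{2}$$
The optimal causal denoiser is $\mathbb E[X_j\mid Y_{\le j}=y_{\le j}]=y_j-t_j[A_ty]_j$. Thus, for $d=1$ and levels in $(0,1)$, a pass is equivalent to one evaluation of the field of Anonymous (2027). We also allow the endpoint levels. An unknown mean could be read off in one pass at pure noise, so we take it to be zero.

A pass is *synchronous* if all levels are equal. A denoiser is *$\eta$-accurate* if it applies block lower-triangular matrices $\widehat A_t$ with $\|\widehat A_t-A_t\|\le\eta$. Matrix norms are operator norms, and $c,C$ denote universal positive constants. Samplers use exact real arithmetic, and $Q$ denotes the generated law.

**Theorem 3.1 (Sampling in few passes).** Let $\kappa\ge8$, let $\varepsilon,\theta\in(0,1/2]$, and put $L=\log(Hd\kappa/(\theta\varepsilon))$. There is a sampler that makes
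$$O\big(\theta^{-1}\kappa^{1/2+\theta}L^2\log\kappa\big)$$
synchronous passes, at levels in $[1/\kappa,1/2]$, in $O(\kappa^{1/2+\theta}L)$ sequential rounds. It achieves $\mathrm{KL}(Q\|P)\le\varepsilon$ for every target (1) and every $\eta$-accurate denoiser with
$$\log(1/\eta)\ge C\theta^{-1}\log(1/\theta)\,L.$$
In particular, $\theta=1/\log\kappa$ gives $O\big(\sqrt\kappa\,\log^2\kappa\,\log^2(Hd\kappa/\varepsilon)\big)$ passes.

For each fixed $\theta$, inverse-polynomial denoiser accuracy suffices.

*Proof idea.* Let $W=A_0$ be the clean pass and $\Lambda$ its block diagonal. If $\xi$ is standard Gaussian, then $W^{-1}\Lambda^{1/2}\xi\sim P$. We reparametrize the synchronous passes as an analytic function
$$\Phi(z)=I+\Phi_1z+\Phi_2z^2+\cdots$$
on the unit disc, with $\Phi(z_*)=W$ and $1-z_*$ of order at least $\kappa^{-1/2-\theta}$. The Taylor coefficients of $\Phi(z)^{-1}v$ satisfy
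$$x_0=v,\qquad x_m=-\sum_{i=1}^m\Phi_ix_{m-i},\qquad W^{-1}v=\sum_{m\ge0}z_*^mx_m. \tag{3}$$
The inverse of $\Phi$ is polynomially bounded on the whole disc. This makes the recursion stable and lets us truncate it early. All the $\Phi_i$ are approximately combinations of the same few real noise levels, so each step takes few passes. Appendix A gives the details. □

To form $v=\Lambda^{1/2}\xi$, the sampler isolates $\Lambda$ by multiplying frame $j$ of its input by $\tau^{-j}$, with $\tau$ small. This step relies on the denoiser being linear over an exponential range of input sizes. It is unnecessary when the clean conditional covariances $V_j$ are supplied, and (3) does not use it.

The remaining error can be removed when the denoiser is optimal.

**Corollary 3.2 (Exact generation).** With exact passes and $\kappa\ge8$, every target (1) can be sampled exactly in an expected $O\big(\sqrt\kappa\,\log^2\kappa\,\log^2(Hd\kappa)\big)$ synchronous passes.

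Scalar positions also admit a speedup whose pass count does not depend on conditioning.

**Proposition 3.3 (Scalar positions).** If $d=1$, then for every $\kappa$ and $\varepsilon>0$, at most $2\lceil\sqrt H\rceil+1$ exact passes achieve $\mathrm{KL}(Q\|P)\le\varepsilon$ on all targets (1).

This builds on the separation of a batch into a conditional mean and an independent residual (Anonymous, 2027, Theorem 4.1). Widely scaled inputs let us generate all residuals simultaneously, and the means are added afterward.

## 4 From a sampler to the optimal pass count

We now allow any randomized sampler with unlimited computation. It may choose every input and noise level from earlier answers, and all passes are exact.

### 4.1 Causality costs the square root of the condition number

Let $q^*(H,d,\kappa,\varepsilon)$ be the least worst-case number of passes that achieves total variation error at most $\varepsilon$ on every target (1).

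**Theorem 4.1 (Pass complexity).** Let $H\ge2$, $\kappa\ge36$, $0<\varepsilon\le1/2$, and $m=\min\{H,\lfloor\sqrt\kappa/3\rfloor\}$. Then
$$q^*(H,d,\kappa,\varepsilon)\le Cm\log^2\kappa\,\log^2(Hd\kappa/\varepsilon).$$
If $d\ge Cm^5$, then also
$$q^*(H,d,\kappa,\varepsilon)\ge \frac{cm}{\sqrt{\log m}}.$$

*Proof idea.* We combine many small targets and rotate each frame at random. An adaptive sampler then does no better than a linear procedure with fixed coefficients (Appendix B). In one small target, the earlier frames jointly hold a precise measurement of frame $j$. A pass makes progress on this target roughly in proportion to $\sqrt{1+t_j/\sigma_j}$, where $\sigma_j$ measures the accumulated noise in the earlier frames. Each frame needs total progress of order $m$. Noise placed on one frame raises $\sigma$ for all later frames, so one pass gives average progress $O(\sqrt{\log m})$ (Appendix C). □

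Some condition on $d$ is necessary, by Proposition 3.3.

### 4.2 Clean context is not enough

A *clean-context sampler* uses only passes with $t=0$.

**Theorem 4.2 (Clean context).** Let $\kappa>16$ and $d\ge CH^{19}$. Suppose a clean-context sampler makes $q$ passes and has total variation error at most $1/2$ on all targets (1). Then
$$q+1\ge\frac{c\,H^{1-2\kappa^{-1/4}}}{\log^2\kappa}.$$
This holds even if every $\mathrm{Cov}(X_j\mid X_{<j})$ is promised to be the same known multiple of the identity.

Under this promise, a clean pass gives the full conditional law of every frame given its clean prefix. It therefore simulates a teacher-forced next-frame denoiser at any noise level. For a large constant $\kappa$ and $d$ of order $H^{19}$, such a model needs $\Omega(H^{0.99})$ passes. With noisy context, Theorem 3.1 handles the same targets in $O(\log^2H)$ passes and needs no rescaling step. At $\kappa=\log^4H$, the comparison is $\Omega(H/(\log\log H)^2)$ against $\mathrm{polylog}\,H$.

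*Proof idea.* We construct triangular systems that depend analytically on a parameter $z$. They are well conditioned for imaginary $z$, but nearly singular at a real $z_*$ very close to zero. A procedure with few passes is a polynomial of low degree in the system. Its accuracy on the imaginary axis extends to $z_*$, where it would give a bounded approximate inverse of a nearly singular matrix (Appendix D). □

## 5 Conclusion

For Gaussian sequences with large frames, the cost of sampling from an optimal causal denoiser is $\min\{H,\sqrt\kappa\}$ passes up to logarithmic factors. The bias of parallel causal denoising can be removed without changing the denoiser, and noisy context is what permits few passes. The results concern pass counts in real arithmetic, and we report no experiments with trained networks. We do not determine the optimal count for scalar positions or treat non-Gaussian targets. The lower bounds do not cover models that predict several frames ahead from a separate clean copy of the context.

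## A Construction of the samplers

We use the following elementary fact here and in Appendix D. If two complex numbers $a,b$ make an angle of at most $\pi(1-\theta)$, where $0<\theta\le1$, then
$$|a+b|\ge(|a|+|b|)\sin(\pi\theta/2)\ge\theta(|a|+|b|). \tag{4}$$

### A.1 Passes at complex noise levels

Put $S=(\Sigma-\kappa^{-1}I)/(1-\kappa^{-1})$, so that $0\preceq S\preceq I$. Write $S_{\le j}$ for its restriction to the first $j$ frames. For $f:[0,1]\to\mathbb C$, let $\mathcal A[f]$ be the block lower-triangular matrix whose $j$th block row is the last block row of $f(S_{\le j})$, padded with zeros. This map is linear, $\mathcal A[1]=I$, and bounding each block row gives
$$\|\mathcal A[f]\|\le\sqrt H\,\|f\|_\infty. \tag{5}$$
Define
$$f_w(p)=\frac1{p+w(1-p)},\qquad \Omega=\Big\{w:\tfrac1{4\kappa}\le|w|\le4,\ |\arg w|\le\pi(1-\theta)\Big\}.$$
For $w\in[1/\kappa,1]$ and $t=(w-1/\kappa)/(1-1/\kappa)$, we have $S+w(I-S)=(1-t)\Sigma+tI$. The block inverse formula identifies $\mathcal A[f_w]$ with the synchronous pass at level $t$. In particular, $W=\mathcal A[f_{1/\kappa}]$.

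**Lemma A.1 (Bounded inverse).** For $w\in\Omega$, let $A=\mathcal A[f_w]$, let $\Lambda_w$ be its block diagonal, and let $\Sigma_w=S+w(I-S)$. Then
$$A\Sigma_wA^{\mathsf T}=\Lambda_w,\qquad\|A^{-1}\|\le\Gamma:=C\sqrt H(\kappa/\theta)^2. \tag{6}$$

*Proof.* We have $\|\Sigma_w\|\le4$, and (4) gives $\|f_w\|_\infty\le4\kappa/\theta$. The latter bounds the inverse of every leading block submatrix of $\Sigma_w$.

By the definition of its rows, $A\Sigma_w$ is block upper triangular with identity diagonal blocks. Hence $A\Sigma_wA^{\mathsf T}$ is both block upper triangular and symmetric. It is therefore block diagonal, with blocks $A_{jj}^{\mathsf T}=A_{jj}$.

The matrix $A_{jj}^{-1}$ is the Schur complement of the first $j-1$ frames in $(\Sigma_w)_{\le j}$, so its norm is at most $4+64\kappa/\theta$. Now use $A^{-1}=\Sigma_wA^{\mathsf T}\Lambda_w^{-1}$ and (5). □

### A.2 A few real levels represent all complex levels

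**Lemma A.2 (Synthesis).** Let $0<\delta\le1/2$ and $\ell=\log(\kappa/(\theta\delta))$. There are $w_0=1$ and $M=O(\theta^{-1}\ell\log\kappa)$ nodes $w_1,\dots,w_M\in[2/\kappa,1/2]$, with measurable coefficients $c_k:\Omega\to\mathbb C$, such that for all $w\in\Omega$,
$$\Big\|f_w-\sum_{k=0}^Mc_k(w)f_{w_k}\Big\|_\infty\le\delta,\qquad\sum_k|c_k(w)|\le\exp\big(C\theta^{-1}\log(1/\theta)\,\ell\big).$$

*Proof.* In the variable $v=p/(1-p)\in[0,\infty]$, we have $f_w=1+(1-w)/(v+w)$. It suffices to approximate $1/(v+w)$ within $\delta/5$ by the functions $1/(v+w_k)=(f_{w_k}-1)/(1-w_k)$.

Let $r=\lceil C\ell/\theta\rceil$. For each power of two $s\in[2/\kappa,1/4]$, take the $r$ nodes $s(1+\theta k/(4r))$, $1\le k\le r$. Given $w\in\Omega$, choose the smallest such $s$ with $1/16\le|w|/s\le16$. We use only its nodes, relabeled $w_1,\dots,w_r$.

With $T_r$ the Chebyshev polynomial, set
$$\Pi(v)=(v+s)^r\,T_r\Big(\frac{s-v}{s+v}\Big),\qquad R(v)=\frac{\Pi(v)}{\prod_k(v+w_k)}.$$
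Then $\Pi$ is a polynomial of degree $r$, we have $|R|\le1$ on $[0,\infty]$, and
$$\Pi(-w)=\tfrac12\big[(\sqrt s+\sqrt w)^{2r}+(\sqrt s-\sqrt w)^{2r}\big].$$
Put $a=|\sqrt s+\sqrt w|$ and $b=|\sqrt s-\sqrt w|$, using the principal root. Since $\mathrm{Re}\sqrt w\ge\theta\sqrt{|w|}$,
$$s\le a^2\le25s,\qquad a^2-b^2\ge\theta s,\qquad a^2-ab\ge\theta s/2.$$
Thus $(b/a)^{2r}\le1/2$ and $|\Pi(-w)|\ge a^{2r}/4$. Also $|s-w|=ab$, so
$$|w_k-w|\le ab+\theta s/4\le a^2(1-\theta/100).$$
It follows that $|1/R(-w)|\le4(1-\theta/100)^r$.

If $w$ is a node there is nothing to approximate. Otherwise partial fractions give
$$\frac{1-R(v)/R(-w)}{v+w}=\sum_{k=1}^r\frac{\gamma_k}{v+w_k},\qquad\gamma_k=\frac{\Pi(-w_k)}{\Pi(-w)}\prod_{l\ne k}\frac{w_l-w}{w_l-w_k}.$$
By (4), this function differs from $1/(v+w)$ by at most $(16\kappa/\theta)(1-\theta/100)^r\le\delta/5$.

Finally, $|\Pi(-w_k)|\le(6s)^r$, $\prod_{l\ne k}|w_l-w|\le a^{2r-2}$, and
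$$\prod_{l\ne k}|w_l-w_k|=\Big(\frac{\theta s}{4r}\Big)^{r-1}(k-1)!\,(r-k)!\ge\Big(\frac{\theta s}{8e}\Big)^{r-1}.$$
Therefore $|\gamma_k|\le(C/\theta)^r$, which gives the coefficient bound. □

### A.3 Proof of Theorem 3.1

We use two tolerances $\nu$ and $\delta$. Both will be inverse polynomials in $Hd\kappa/(\theta\varepsilon)$ of universal degree, so $\ell=O(L)$ in Lemma A.2. Let $\widehat A^{(k)}$ be the supplied pass corresponding to $w_k$, and let $\widehat A^{(0)}=I$. The levels for $k\ge1$ lie in $[1/\kappa,1/2]$. By (5) and the assumption on $\eta$,
$$\Big\|\mathcal A[f_w]-\sum_kc_k(w)\widehat A^{(k)}\Big\|\le2\sqrt H\,\delta\qquad(w\in\Omega). \tag{7}$$

**The series.** Put
$$\beta=2(1-\theta),\qquad\gamma=\kappa^{-1/\beta}\ge\kappa^{-1/2-\theta},\qquad w(z)=\big(1-(1-\gamma/2)z\big)^\beta.$$
The function $w$ is analytic near the closed unit disc and maps that disc into $\Omega$. Moreover $w(0)=1$, and $w(z_*)=1/\kappa$ at
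$$z_*=\frac{1-\gamma}{1-\gamma/2}\le1-\frac\gamma2.$$
Let $\Phi(z)=\mathcal A[f_{w(z)}]=\sum_i\Phi_iz^i$ and $\Phi(z)^{-1}=\sum_i\Psi_iz^i$. The coefficients are real, and $\Phi_0=I$. Lemma A.1 and Cauchy's estimate give $\|\Psi_i\|\le\Gamma$.

**The recursion.** Define scalars, independent of the target, by
$$a_{ik}=\mathrm{Re}\,\frac1{2\pi\mathrm i}\oint_{|z|=1}c_k(w(z))\,z^{-i-1}\,dz.$$
By (7), $\widehat\Phi_i=\sum_ka_{ik}\widehat A^{(k)}$ is within $2\sqrt H\delta$ of $\Phi_i$. Given $v$, compute
$$x_0=v,\qquad x_m=-\sum_{k=0}^M\widehat A^{(k)}\Big(\sum_{i=1}^ma_{ik}x_{m-i}\Big)\quad(1\le m\le N), \tag{8}$$
and set $\widehat Gv=\sum_{m=0}^Nz_*^mx_m$. Each step takes $M$ passes, which can run simultaneously.

Let $\mathbf T$ be the block lower-triangular Toeplitz matrix formed from $\Phi_0,\dots,\Phi_N$. Its inverse is formed from $\Psi_0,\dots,\Psi_N$, so $\|\mathbf T^{-1}\|\le(N+1)\Gamma$. Recursion (8) solves $\widehat{\mathbf T}(x_0,\dots,x_N)=(v,0,\dots,0)$, where $\|\widehat{\mathbf T}-\mathbf T\|\le2N\sqrt H\delta$. When the product of these two bounds is at most $1/2$, the resolvent identity and the geometric tail give
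$$\|\widehat G-W^{-1}\|\le4(N+1)^4\Gamma^2\sqrt H\,\delta+2\Gamma\gamma^{-1}e^{-\gamma N/2}.$$
Take $N=\lceil2\gamma^{-1}\log(4\Gamma/(\gamma\nu))\rceil$ and then $\delta$ small enough. The right side is at most $\nu$.

**The conditional covariances.** The matrix $\Lambda$ has blocks $\mathrm{Cov}(X_j\mid X_{<j})^{-1}$, so its spectrum lies in $[1,\kappa]$. Define
$$\widehat W=\sum_k\mathrm{Re}\,c_k(1/\kappa)\,\widehat A^{(k)},\qquad D=\mathrm{diag}(\tau^{-j}I_d),\qquad\widehat\Lambda=D^{-1}\widehat WD,$$
with $\tau=\delta$. One product with $\widehat\Lambda$ takes $M$ simultaneous passes. Its $(j,i)$ block is $\tau^{j-i}\widehat W_{ji}$, and summing over block subdiagonals gives
$$\|\widehat\Lambda-\Lambda\|\le2\sqrt H\delta+2\tau\|\widehat W\|\le C\sqrt H\kappa\delta. \tag{9}$$

The square root is analytic and $O(\sqrt\kappa)$ inside the ellipse with foci $1,\kappa$ through $0$. Its Chebyshev series therefore converges with ratio $e^{-c/\sqrt\kappa}$ inside the confocal ellipse through $1/2$. That smaller ellipse contains the complex $1/2$-neighborhood of $[1,\kappa]$. Hence a real polynomial $h$ of degree $O(\sqrt\kappa\log(\kappa/\nu))$ approximates the square root within $\nu$ on this neighborhood. Cauchy's formula on its boundary yields
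$$\|h(\widehat\Lambda)-\Lambda^{1/2}\|\le\nu+C\kappa^{3/2}\|\widehat\Lambda-\Lambda\|\le2\nu$$
for $\delta$ small enough.

**The output.** Return $\widehat F\xi$, where $\widehat F=\widehat G\,h(\widehat\Lambda)$ and $\xi$ is standard Gaussian. By (6), $F=W^{-1}\Lambda^{1/2}$ satisfies $FF^{\mathsf T}=\Sigma$, so $\|F^{-1}\|\le\sqrt\kappa$. Thus $U=F^{-1}\widehat F$ obeys
$$\|U-I\|\le C\kappa\Gamma\nu. \tag{10}$$
When this is at most $1/2$,
$$\mathrm{KL}(Q\|P)=\tfrac12(\|U\|_{\mathrm F}^2-Hd)-\log|\det U|\le CHd\,\|U-I\|^2.$$
An inverse-polynomial $\nu$ makes the error at most $\varepsilon$. The sampler uses $N+\deg h=O(\kappa^{1/2+\theta}L)$ rounds of $M$ passes. □

### A.4 Proof of Corollary 3.2

Let $n=\max\{Hd,2\}$. Run the sampler with $\theta=1/\log\kappa$, choosing $\nu$ so that (10) is at most $n^{-4}/10$. If $\|\xi\|^2\le n^2$, then
$$\frac{dP}{dQ}(\widehat F\xi)=|\det U|\exp\big(\tfrac12\|\xi\|^2-\tfrac12\|U\xi\|^2\big)\ge1-\frac1n.$$
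On this event, accept the output with probability $1-1/n$. The accepted outputs define a measure $Q'\le P$. By Markov's inequality its total mass is at least $1-2/n$.

Upon rejection, apply one synchronous pass to each of the $Hd$ basis vectors, at a fixed level in $(0,1)$. This reveals the pass matrix, hence $\Sigma$ by (6), and hence $Q'$. Draw from the normalized measure $P-Q'$. The final law is $P$, and the expected number of extra passes is at most two. □

### A.5 Proof of Proposition 3.3

Let $K=\lceil\sqrt H\rceil$, and split the positions into at most $K$ consecutive batches of length at most $K$. Let $W^\flat$ keep the entries of $W$ within batches. Rescaling as in (9), by position or by batch index, lets one clean pass apply $\Lambda$ or $W^\flat$ with error tending to zero as $\tau\to0$. We describe the limiting procedure.

One pass on the all-ones vector gives the diagonal matrix $\Lambda$. Starting from $z=0$, repeat
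$$z\leftarrow z+\Lambda^{-1}(\Lambda^{1/2}\xi-W^\flat z)$$
$K$ times. Since $(I-\Lambda^{-1}W^\flat)^K=0$, the result solves $W^\flat z=\Lambda^{1/2}\xi$.

For each batch $B$ in order, with completed prefix $J$, make a pass at level zero on $J$ and level one on $B$. It reveals $\mathbb E[X_B\mid X_J=x_J]=-W_{BB}^{-1}W_{BJ}x_J$. Let $x_B$ be this mean plus $z_B$. Then $Wx=\Lambda^{1/2}\xi$, so $x\sim P$.

For $\tau>0$ the output is linear in $\xi$. Its matrix converges to $W^{-1}\Lambda^{1/2}$ uniformly over (1), so a small enough $\tau$ gives KL error at most $\varepsilon$. □

## B From adaptive samplers to fixed linear schemes

A *component* is a centered nondegenerate Gaussian target with $H$ frames of dimension $d_0$. A *linear scheme* with $q$ passes has fixed noise vectors and $q+1$ independent standard Gaussian input sequences. Frame $j$ of each query, and of the output, is a fixed real linear combination of frame $j$ of the inputs and of the earlier answers. On a component $G$, the output is $F_Gg$, where $g$ stacks the inputs. The scheme is *$\delta$-accurate on $G$* if
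$$(1-\delta)\Sigma_G\preceq F_GF_G^{\mathsf T}\preceq(1+\delta)\Sigma_G.$$

**Lemma B.1 (Reduction).** Fix a set of allowed noise vectors and $0<\delta<1$. Suppose no $q$-pass linear scheme is $\delta$-accurate on every member of a finite family $\mathcal G$. Let
$$N_0=\big\lceil C\delta^{-2}\big((q+1)d_0H+\log|\mathcal G|\big)\big\rceil,\qquad d=d_0|\mathcal G|N_0.$$
Stack $N_0$ independent copies of every component within each frame. Then every adaptive $q$-pass sampler has total variation error at least $0.9$ on some target obtained from this one by rotating each frame.

*Proof.* Let $O=\mathrm{diag}(O_1,\dots,O_H)$ have independent Haar orthogonal blocks. If $A^0_t$ is the pass for the unrotated target, the rotated pass is $OA_t^0O^{\mathsf T}$. Fix the sampler's random seed.

We reveal $O$ gradually. For each $j$, keep a subspace $E_j$ on which $O_j$ has been revealed. Given everything revealed, the $O_j$ are independent and uniform subject to these restrictions.

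When the sampler submits $y$, split $y_j=y_j'+y_j''$, with $y_j'\in O_jE_j$ and $y_j''\perp O_jE_j$. The vector $O_j^{\mathsf T}y_j''$ is uniform on a sphere in $E_j^\perp$. We generate it by rescaling the projection onto $E_j^\perp$ of a fresh standard Gaussian vector $g_j$. Thus $O_j^{\mathsf T}y_j\in E_j+\mathrm{span}(g_j)$.

The unrotated answer $a=A_t^0O^{\mathsf T}y$ is now determined. Add $O_j^{\mathsf T}y_j$ and $a_j$ to $E_j$, and reveal $O_ja_j$. This preserves the conditional description of $O$. Treat the final output $x$ as one more query.

By induction, $E_j$ lies in the span of frame $j$ of the fresh Gaussians and the unrotated answers so far. Hence $O^{\mathsf T}x$ is the output of a linear scheme on these Gaussians. The scheme's coefficients and noise vectors may depend on the Gaussians, but they are the same for all components and copies.

For each $G$, let $\widehat C_G$ be the empirical second moment of the stacked inputs over its $N_0$ copies. Gaussian covariance concentration (Vershynin, 2018, Theorem 4.6.1) and a union bound give $\|\widehat C_G-I\|\le\delta/3$ for all $G$, with probability at least $0.95$. This event does not involve the scheme. The empirical second moment of the outputs is $F_G\widehat C_GF_G^{\mathsf T}$.

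Test whether, for every $G$, the empirical second moment of its copies in $O^{\mathsf T}x$ lies between $(1-\delta/3)\Sigma_G$ and $(1+\delta/3)\Sigma_G$. A target sample passes with probability at least $0.95$. On the concentration event the sampler cannot pass, because its realized scheme would then be $\delta$-accurate on all of $\mathcal G$. Averaging over the seed and $O$, some $O$ gives a gap of at least $0.9$. □

We use two normalizations below. Multiplying a target by a known scalar only reparametrizes the noise levels, fixing zero, and rescales the answers. It therefore suffices to place all component spectra in a common interval with endpoint ratio at most $\kappa$. Lower bounds also extend to larger $H$ or $d$, by appending known independent coordinates.

## C Proof of the pass complexity theorem

### C.1 Upper bound

Theorem 3.1 and Pinsker's inequality give the bound with $\sqrt\kappa$ in place of $m$.

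For the bound with $H$, generate frames in order. One pass gives the conditional mean of frame $j$ from its clean prefix. Passes with a clean zero prefix give the smoothed scores $y\mapsto-(V_j+sI)^{-1}y$ for all $s>0$. Liu (2026, Theorem 1) samples a centered Gaussian with covariance spectrum in $[1/\kappa,1]$ to total variation error $\varepsilon'$ using
$$O\big((\log\kappa+\log(e\sqrt d/\varepsilon'))\log(e\sqrt d/\varepsilon')\big)$$
such queries. Take $\varepsilon'=\varepsilon/H$.

### C.2 A derivative bound

The following Markov inequality for rational functions is of a classical type (Borwein & Erdélyi, 1995). We prove the form needed here.

**Lemma C.1.** Let $R(\mu)=\Pi(\mu)/\prod_{s=1}^q(1+\rho_s\mu)^2$, where $\deg\Pi\le2q$ and $\rho_s\ge0$. Put $B=\sum_s\sqrt{1+\rho_s}$. In the supremum norm on $[0,1]$,
$$\|R'\|\le175B^2\|R\|.$$

*Proof.* Assume $q\ge1$. The Green function of the complement of $[0,1]$ with pole at infinity is
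$$g(z)=\operatorname{arccosh}(|z|+|z-1|)\le2\sqrt{\operatorname{dist}(z,[0,1])}.$$
The map $h_s(z)=(1+\rho_s)z/(1+\rho_sz)$ preserves $[0,1]$ and sends $-1/\rho_s$ to infinity. The maximum principle on the Riemann sphere outside $[0,1]$ gives
$$|R(z)|\le\|R\|\exp\Big(2\sum_sg(h_s(z))\Big).$$
Within distance $r=1/(64B^2)$ of $[0,1]$, we have $|h_s'|\le4(1+\rho_s)$. The exponent there is at most $8\sqrt r\,B=1$. Cauchy's estimate gives $\|R'\|\le64eB^2\|R\|$. □

### C.3 Lower bound

**The components.** Take $m$ scalar frames and $\lambda=m^{-2}$. There is one component for each $j\in\{2,\dots,m\}$ and $\mu\in\{0,\lambda,2\lambda,\dots,1\}$. Frames $j,\dots,m$ are independent standard Gaussians. With $u=(1,\dots,1)^{\mathsf T}/\sqrt{j-1}$, set
$$X_{<j}=u\big(\sqrt\mu X_j+\sqrt\lambda\,G\big)+(I-uu^{\mathsf T})G',$$
where $G,G'$ are further independent standard Gaussians. The covariance of $(u^{\mathsf T}X_{<j},X_j)$ has determinant $\lambda$ and trace at most three. All other eigenvalues are one. The spectra thus lie in $[\lambda/3,3]$, whose ratio is $9m^2\le\kappa$.

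**The effect of one pass.** Fix noise levels $t$. The best linear unbiased estimate of $\sqrt\mu X_j$ from $Y_{<j}$ has weights $u+b$ with $b\perp u$. Its error variance is
$$v_j=\min_{b\perp u}\Big\{\lambda+\|b\|^2+\sum_{i<j}\frac{t_i}{1-t_i}(u_i+b_i)^2\Big\},$$
where a void observation forces weight zero, and $v_j=\infty$ if all observations are void. This variance does not depend on $\mu$. Dropping the constraint $b\perp u$ and minimizing each coordinate gives
$$v_j\ge\sigma_j:=\lambda+\frac1m\sum_{i<j}t_i.$$
Gaussian conditioning gives $V_j=1/(1+\mu/v_j)$. By (2),
$$(A_t)_{jj}=\frac{1+\mu/v_j}{1+\rho_j\mu},\qquad\rho_j=\frac{t_j}{v_j}\le\frac{t_j}{\sigma_j}. \tag{11}$$

**Each frame needs progress of order $m$.** Suppose a $q$-pass linear scheme is $1/4$-accurate on every component. Fix $j$, and write $\rho_{j,s}$ for the value of $\rho_j$ in pass $s$. Let $R(\mu)$ be the variance that the inputs at frame $j$ contribute to the output $x_j$.

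By causality, these inputs cannot affect earlier frames, and they reach $x_j$ only through the diagonal entries (11). Each of their coefficients is a polynomial of degree at most one in each such entry. Thus $R$ has the form in Lemma C.1, with
$$B=B_j=\sum_{s=1}^q\sqrt{1+\rho_{j,s}}.$$

The residual $x_j-\sqrt\mu\,u^{\mathsf T}x_{<j}/(\mu+\lambda)$ has target variance $\lambda/(\mu+\lambda)$. Its generated variance is at least $R(\mu)$. Equality holds at $\mu=0$, where row $j$ of every pass has no off-diagonal entries. Accuracy therefore implies
$$R(0)\ge\tfrac34,\qquad R(\lambda)\le\tfrac58,\qquad0\le R\le\tfrac54\ \text{ on the grid}.$$
Suppose $B_j\le m/60$. Lemma C.1 gives $\lambda\|R'\|\le\|R\|/20$. Every point of $[0,1]$ is within $\lambda/2$ of the grid, so $\|R\|\le5/4+\|R\|/40$ and $\|R\|<1.3$. Then $R(0)-R(\lambda)<1/8$, a contradiction. Hence
$$B_j>m/60\qquad(2\le j\le m). \tag{12}$$

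**One pass has a limited budget.** For a fixed pass, let $r_j=t_j/(m\sigma_j)\in[0,m]$. Since $\sigma_{j+1}=\sigma_j(1+r_j)$,
$$\sum_j\log(1+r_j)\le\ell:=\log(1+m^2).$$
The terms with $r_j\le1$ number at most $m$ and have sum at most $2\ell$. The terms with $r_j>1$ number at most $2\ell$. Their sum is at most $2m$, because concavity gives $r_j\le m\log(1+r_j)/\log(1+m)$.

Cauchy–Schwarz on both groups gives $\sum_j\sqrt{r_j}\le4\sqrt{m\ell}$. Since $\rho_j\le mr_j$,
$$\sum_{j=2}^m\sqrt{1+\rho_j}\le5m\sqrt\ell.$$
Summing over passes and comparing with (12) yields $q\ge(m-1)/(300\sqrt\ell)$. For smaller $q$, Lemma B.1 applies with $|\mathcal G|=O(m^3)$ and $N_0=O(m^2)$, so $d=O(m^5)$. This proves Theorem 4.1. □

## D Proof of the clean-context bound

Put $K=\kappa^{1/4}>2$ and $\alpha=1-2/K$. Define
$$s=\frac{\log(100K^2)}H,\qquad z_*=s^\alpha.$$
It suffices to rule out samplers satisfying
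$$3(q+1)z_*\log(8K)\le\log2. \tag{13}$$
This condition implies $z_*<1/2$, $s<1$, and $q\le H$.

**Components.** Identify $\mathbb R^2$ with $\mathbb C$. A complex $H\times H$ lower-triangular matrix $W$ with unit diagonal defines the component $X=W^{-1}\xi$, where $\xi$ is standard in $(\mathbb R^2)^H$. Its conditional covariances are the identity, and its clean pass is $y\mapsto Wy$. If $\|W\|,\|W^{-1}\|\le K$, its spectrum lies in $[K^{-2},K^2]$, whose ratio is $\kappa$.

A linear scheme has a complex output matrix $F(W)$, whose entries are polynomials of degree at most $q$ in the entries of $W$. Define
$$F_0=F(I),\qquad R(W)=WF(W)-F_0.$$
Row $j$ of $F_0$ is supported on the inputs at frame $j$. On those inputs it agrees with row $j$ of $WF(W)$, since $W$ is triangular with unit diagonal. If the scheme is $\delta$-accurate on both $I$ and $W$, both rows have squared norm in $[1-\delta,1+\delta]$. Subtracting and summing over rows gives
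$$\|R(W)\|\le\sqrt{2\delta H}. \tag{14}$$

**An analytic family.** For $z$ in the half-disc $\mathbb D_+=\{\mathrm{Re}\,z\ge0,\ |z|\le1/2\}$, let
$$\phi_z(\zeta)=\frac{1+z}{1-z}\cdot\frac{(1-\zeta)^\alpha-z}{(1-\zeta)^\alpha+z},\qquad|\zeta|<1.$$
Let $W_z$ be the lower-triangular Toeplitz matrix of its first $H$ Taylor coefficients. Its diagonal is $\phi_z(0)=1$. Such a matrix is a compression of multiplication by its symbol on the Hardy space, so its norm is at most the supremum of the symbol. Its inverse has symbol $1/\phi_z$.

The angle between $(1-\zeta)^\alpha$ and $z$ is at most $\pi(1+\alpha)/2=\pi(1-1/K)$. By (4), $|\phi_z|\le3K$. For imaginary $z$, the first factor has modulus one and (4) also applies to $-z$, so $\|W_z\|,\|W_z^{-1}\|\le K$.

Consequently every matrix in the compact set
$$\mathcal K=\{W_z:z\in\mathbb D_+,\ \mathrm{Re}\,z=0\}\ \cup\ \Big\{I+\tau(W_z-I):z\in\mathbb D_+,\ \tau\in\mathbb C,\ |\tau|\le\tfrac1{8K}\Big\}$$
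satisfies $\|W\|,\|W^{-1}\|\le K$.

**A finite family suffices.** The entries of $W_z$ are polynomials in $z$ of degree at most $H$, divided by $(1-z)(1+z)^{H-1}$. Polynomials of degree at most $q+1$ in the matrix entries therefore restrict to a function space on $\mathcal K$ of dimension
$$n_0\le(q+2)\big((q+1)H+1\big)=O(H^3).$$
Choose $n_0$ points of $\mathcal K$ that maximize the absolute determinant of the evaluations of a basis. By Cramer's rule, the associated Lagrange functions are bounded by one on $\mathcal K$. Let $\mathcal G$ consist of these points and $I$, and put $\delta=1/(128Hn_0^2)$.

Suppose a linear scheme is $\delta$-accurate on $\mathcal G$. Interpolating (14), and using $F=W^{-1}(F_0+R)$, gives
$$\|R(W)\|\le\tfrac18,\qquad\|F(W)\|\le2K\qquad(W\in\mathcal K). \tag{15}$$

**Continuation to $z_*$.** Along $I+\tau(W_z-I)$, both $R$ and $F$ are polynomials in $\tau$ of degree at most $q+1$. Their bounds on $|\tau|\le1/(8K)$ grow by a factor of at most $(8K)^{q+1}$ at $\tau=1$. Thus $R(W_z)$ and $F(W_z)$ satisfy (15) on the diameter of $\mathbb D_+$, and satisfy it up to this factor on the arc.

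The harmonic measure of the arc at $z_*$ is $(4/\pi)\arctan(2z_*)\le3z_*$. The logarithm of the norm of an analytic matrix function is subharmonic, so it is at most the harmonic average of its boundary bounds (Ransford, 1995). By (13), the resulting factor is at most $(8K)^{3(q+1)z_*}\le2$. Hence
$$\|R(W_{z_*})\|\le\tfrac14,\qquad\|F(W_{z_*})\|\le4K. \tag{16}$$

**Near singularity.** The symbol $\phi_{z_*}$ vanishes at $\zeta=1-s$. The infinite row vector $k_\infty=(1,\zeta,\zeta^2,\dots)$ is therefore annihilated by the infinite Toeplitz matrix, whose norm is at most $3K$. Let $k$ consist of its first $H$ entries. The omitted tail has norm $\zeta^H\|k_\infty\|$, and $\zeta^H\le1/(100K^2)$. It follows that
$$\|kW_{z_*}\|\le3K\zeta^H\|k_\infty\|\le\frac{0.06}K\|k\|.$$
The rows of $F_0$ have disjoint supports and squared norms at least $1-\delta$. Using $F_0=W_{z_*}F(W_{z_*})-R(W_{z_*})$ and (16),
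$$0.9\|k\|\le\|kF_0\|\le(0.24+0.25)\|k\|,$$
a contradiction.

No linear scheme is therefore $\delta$-accurate on $\mathcal G$. Lemma B.1 applies with $|\mathcal G|=O(H^3)$ and $N_0=O(H^{16})$, so $d=O(H^{19})$. Stacking and rotating preserve the identity conditional covariances, and normalization multiplies them by one known scalar. This proves Theorem 4.2. □

## E Additional related work

**Gaussian sampling with bidirectional access.** With products by the precision matrix, the complexity is the smaller of the dimension and $\sqrt\kappa$, up to logarithms (Chewi et al., 2024; Zhou & Suzuki, 2026). Scores at several noise levels reduce the dependence on $\kappa$ to logarithmic (Liu, 2026). Becker et al. (2026) give sharp bounds among oblivious score-span algorithms. Causal passes provide neither kind of access. Our sampler attains $\sqrt\kappa$ without transposed products, and our lower bound holds even though every noise level is available.

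**Lower bounds for iterative and parallel methods.** Lemma B.1 adapts the block Krylov reduction of Chewi et al. (2024), in the deferred-rotation form used by OpenAI (2026) and Zhou & Suzuki (2026), to separate rotations of each frame. Dereziński et al. (2026) prove that linear systems are hard without the transpose by using orthogonal matrices. Theorem 4.2 needs a different construction, because its systems must be triangular with unit diagonal as well as well conditioned. Anari et al. (2024; 2026) study general targets with polynomially many queries per round. We count every pass, including simultaneous ones.

**Classical ingredients.** Accelerating a Neumann series by a conformal change of variable is a standard view of semi-iterative methods (Niethammer & Varga, 1983). Those methods are polynomials in one matrix, so Theorem 4.2 limits them. Recursion (8) applies the change of variable to the noise level instead. The interpolation identity in Lemma A.2 follows Walsh (1935). Isolating the diagonal of a triangular matrix by a diagonal similarity, and choosing interpolation points by maximizing a determinant, are standard devices.

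**Noisy histories in video generation.** History guidance (Song et al., 2025) and HiAR (Zou et al., 2026) use noisy context to improve the quality or efficiency of video generation. Theorems 3.1 and 4.2 identify a Gaussian setting in which no sampler based on clean next-frame prediction can match the speed that noisy context allows.
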